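# On the Number of Riccati Solutions and Stationary Nash Equilibria in Linear-Quadratic McKean-Vlasov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite horizon linear-quadratic McKean-Vlasov game with $n\ge2$ players, open-loop controls, a state in $\mathbb R^d$, and a volatility that depends on the state and the controls. Its equilibria in stationary feedback form are described by nonsymmetric algebraic Riccati equations, and we ask how many solutions these equations have. We bound the number of isolated complex solutions by an explicit intersection number. If there are enough Brownian motions, and either $n\le3$ or $d=1$, the bound is the exact number of solutions for generic coefficients.

For $d\ge2$, with $d$-dimensional controls and enough Brownian motions, the largest number of regular stationary equilibria of a convex game is $2^{\Theta(nd^2)}$. If moreover $n\le3$ and $d\ge3$, no solution of the generic system can be expressed by radicals and eigenvalue problems of size less than $2^{d(d-1)/2}$. With scalar state and controls and at least $n$ Brownian motions, the largest number of regular stationary equilibria is exactly $(n+1)2^n$.

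## 1 Introduction

### 1.1 General introduction and motivation

McKean-Vlasov games model the competition between a few large populations, each steered by its own planner. In the linear-quadratic case, the search for an equilibrium leads to Riccati equations. Miller and Pham [13] first solve the symmetric equations of each player, with unknowns $(K^i,\Lambda^i)$. They then obtain an open-loop Nash equilibrium from a fixed point system for two non-square matrices $(\pi,\hat\pi)$.

On an infinite horizon this system is algebraic, and they leave its general study open. They observe that a solution persists under perturbation when a certain Jacobian is invertible. For a scalar state, identical players and uncontrolled volatility, they reduce the system to two quadratic equations and select a root.

This raises three questions. How many roots are there in general? How many of them can be Nash equilibria? Is there still a formula for them?

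Without multiplicative noise, the solutions of each equation are invariant subspaces of a matrix of size $(n+1)d$, see [2, 4]. Each equation therefore has at most
$$N_0=\binom{(n+1)d}{d}$$
isolated solutions. Multiplicative noise destroys this description. Li, Shi and Yong [11] represent open-loop equilibria of two-player mean-field games through the corresponding nonsymmetric equations, given a solution. For closed-loop equilibria, which satisfy different equations, multiplicity in deterministic games is studied in [5, 14], and computation with multiplicative noise in [9]. We know of no earlier count of the solutions in the stochastic case.

Let player $i$ have $d_i$ controls, let $m=d_1+\dots+d_n$, and let $\kappa$ be the number of Brownian motions. Our results are the following.

- The system always has at most $N_0N$ isolated complex solutions, where $N$ is the explicit integer (2.3). If $\kappa\ge d(d+m)$, and $n\le3$ or $d=1$, it generically has exactly $N_0N$ solutions, all with invertible Jacobian (Theorem 2.5).
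- If $d_i=d\ge2$ and $\kappa\ge d(d+m)$, an open set of strictly convex games has at least $2^{nd(d-1)/2}$ regular stationary equilibria (Theorem 3.2). Without multiplicative noise there are at most $N_0^2\le(e(n+1))^{2d}$.
- In the same setting, if $n\le3$ and $d\ge3$, any general formula by radicals and eigenvalues must use a matrix of size at least $2^{d(d-1)/2}$ (Theorem 3.3).
- If $d=d_i=1$ and $\kappa\ge n$, all $(n+1)2^n$ solutions can be Nash equilibria (Theorem 4.1).

We do not determine the generic number when $n\ge4$ and $d\ge2$, nor in general when there are few Brownian motions. In particular, for the single Brownian motion of [13, Section 3.1] we only have the upper bound.

Intersection theory was used to count equilibria of finite games by McKelvey and McLennan [12], and in vector bundle form in [1]. Brockett and Byrnes [3] counted feedback laws on a Grassmannian. The difficulty here is that the players share the same dynamics and that the equations respect transposition. They are therefore not generic equations of their type, and we must show that no solution is lost at infinity. Our lower bound uses Strassen's degeneration of matrix multiplication [15].

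The remainder of this section sets up the game. Section 2 gives a verification lemma and the count. Section 3 treats real equilibria, formulas and common noise. Section 4 is devoted to the scalar example.

### 1.2 Problem formulation

Fix $n\ge2$, positive integers $d,d_1,\dots,d_n$, and a discount rate $\rho>0$. The filtration is generated by a Brownian motion $(W^1,\dots,W^\kappa)$ and an independent atomless $\sigma$-field $\mathcal F_0$. We denote by $L^2_\rho$ the space of progressively measurable processes $v$ with $\mathbb E\int_0^\infty e^{-\rho t}|v_t|^2dt<\infty$. We write $\bar v=\mathbb E[v]$ and $\check v=v-\bar v$.

Player $i$ chooses $\alpha_i\in L^2_\rho$ with values in $\mathbb R^{d_i}$. Set $w=(X,\alpha_1,\dots,\alpha_n)\in\mathbb R^{d+m}$. The state starts from a square integrable $\mathcal F_0$-measurable $X_0$ and follows
$$dX_t=(b\check w_t+\hat b\bar w_t)\,dt+\sum_{\ell=1}^\kappa(\sigma_\ell\check w_t+\hat\sigma_\ell\bar w_t)\,dW^\ell_t. \tag{1.1}$$
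Given the control processes of the others, player $i$ minimizes
$$J^i(\alpha)=\mathbb E\int_0^\infty e^{-\rho t}\big(\check w_t^\top M^i\check w_t+\bar w_t^\top\hat M^i\bar w_t\big)\,dt .$$
Here $b,\hat b,\sigma_\ell,\hat\sigma_\ell$ are constant $d\times(d+m)$ matrices, and $M^i,\hat M^i$ are symmetric. This is the model of [13, Section 3.1], with several Brownian motions as in [13, Section 3.3]. We omit the affine terms, which do not enter the equations for $(\pi,\hat\pi)$.

**Definition 1.1.** A pair $(\Theta,\hat\Theta)$ of real $m\times d$ matrices is *admissible* if the control generated by $\alpha=\Theta\check X+\hat\Theta\bar X$ belongs to $L^2_\rho$ for every $X_0$. It is a *stationary equilibrium* if this control is also an open-loop Nash equilibrium for every $X_0$.

In a convex game, the open-loop equilibria for a fixed $X_0$ form an affine space, possibly empty. We count only those that come from a stationary feedback.

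### 1.3 Notations and assumptions

We split $E=\mathbb C^{d+m}=E_0\oplus U_1\oplus\dots\oplus U_n$ into state and control coordinates, and set $E_i=E_0\oplus U_i$. Block columns are written $b=(b_x,b_1,\dots,b_n)$. The block rows of a matrix $B$ are $[B]_x,[B]_1,\dots,[B]_n$, and $[B]_{x,i}$ consists of $[B]_x$ and $[B]_i$. The norm of a matrix is its operator norm, and $\mathbf 1=(1,\dots,1)^\top$. We put
$$\mathsf e=(I_d\ \ 0),\qquad L=\begin{pmatrix}I_d\\ \Theta\end{pmatrix},\qquad \hat L=\begin{pmatrix}I_d\\ \hat\Theta\end{pmatrix}.$$
For a $d\times d$ matrix $P$, we define
$$\begin{aligned}
\mathcal S(P)&=\textstyle\sum_\ell\sigma_\ell^\top P\sigma_\ell, &\mathcal M(P)&=b^\top P\mathsf e+\mathsf e^\top Pb-\rho\,\mathsf e^\top P\mathsf e+\mathcal S(P),\\
\hat{\mathcal S}(P)&=\textstyle\sum_\ell\hat\sigma_\ell^\top P\hat\sigma_\ell, &\hat{\mathcal M}(P)&=\hat b^\top P\mathsf e+\mathsf e^\top P\hat b-\rho\,\mathsf e^\top P\mathsf e .
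\end{aligned}$$

Statements about equilibria use real coefficients and the following assumptions.

**(H1)** $M^i\ge0$ and $\hat M^i\ge0$ for all $i$.

**(H2)** $\rho>2|b_x|+\sum_\ell|\sigma_{\ell,x}|^2$ and $\rho>2|\hat b_x|$.

Under (H2), the usual energy estimate gives $X\in L^2_\rho$ whenever $\alpha\in L^2_\rho$. The same estimate shows that $(\Theta,\hat\Theta)$ is admissible if
$$bL+(bL)^\top+\sum_\ell(\sigma_\ell L)^\top\sigma_\ell L<\rho I_d,\qquad \hat b\hat L+(\hat b\hat L)^\top<\rho I_d. \tag{1.2}$$

A linear map $\mathcal S$ from $d\times d$ to $(d+m)\times(d+m)$ matrices is determined by its *covariance matrix*
$$\Gamma_{(p,u),(q,v)}=\mathcal S(e_pe_q^\top)_{uv},$$
which has size $d(d+m)$. The map commutes with transposition if and only if $\Gamma$ is symmetric. It equals $\sum_\ell\sigma_\ell^\top P\sigma_\ell$ if and only if $\Gamma=\sum_\ell\operatorname{vec}(\sigma_\ell)\operatorname{vec}(\sigma_\ell)^\top$. Hence, if $\kappa\ge d(d+m)$, every map commuting with transposition is obtained from complex matrices $\sigma_\ell$. They can be taken real if $\Gamma$ is real and positive definite.

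A property holds for *generic* coefficients if it holds outside a proper algebraic subset, $\rho$ being fixed. It then holds for an open dense set of real coefficients, of full measure. A zero of a square system is *regular* if the Jacobian is invertible there. We use three standard facts, see [6, 7, 8].

**(F1)** If a square holomorphic system has an isolated zero, every sufficiently small perturbation has an isolated zero nearby. If the zero is regular, the nearby zero is unique and regular. It is then real if the systems and the original zero are real.

**(F2)** Let $\mathcal E$ be a vector bundle of rank $r$ on a smooth complex projective variety of dimension $r$. A section with only regular zeros has $\int c_r(\mathcal E)$ zeros. If $\mathcal E$ is globally generated, a generic section has only regular zeros.

**(F3)** Let $\mathcal V$ be the tautological bundle on the Grassmannian $\mathrm{Gr}$ of $d$-planes in $E$. Let $f$ be a homogeneous symmetric polynomial of degree $dm$ in the Chern roots $z_1,\dots,z_d$ of $\mathcal V^*$. Then $\int_{\mathrm{Gr}}f$ is the coefficient of $z_1^{m+d-1}z_2^{m+d-2}\cdots z_d^{m}$ in $f\prod_{p<q}(z_p-z_q)$.

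## 2 An intersection number to count the solutions

### 2.1 A verification lemma

The unknowns are $\Theta$, $\hat\Theta$ and $d\times d$ matrices $P^i,\hat P^i$, not necessarily symmetric. The equations are, for $i=1,\dots,n$,
$$\big[\big(M^i+\mathcal M(P^i)\big)L\big]_{x,i}=0, \tag{2.1}$$
$$\big[\big(\hat M^i+\hat{\mathcal S}(P^i)+\hat{\mathcal M}(\hat P^i)\big)\hat L\big]_{x,i}=0. \tag{2.2}$$
They express the fixed point problem of [13] before the feedback matrices are eliminated, with $P^i=K^i+\pi^i$ and $\hat P^i=\Lambda^i+\hat\pi^i$. We derive them directly by the usual first order argument (compare [11]), so our proofs do not depend on this identification.

**Lemma 2.1.** *Assume (H1) and (H2). An admissible pair $(\Theta,\hat\Theta)$ is a stationary equilibrium if and only if (2.1)–(2.2) hold for some real matrices $P^i,\hat P^i$. These matrices are then unique.*

*Proof.* Let $w$ be generated by the pair. Given a deviation $\beta\in L^2_\rho$ of player $i$, let $v=(\chi,0,\dots,\beta,\dots,0)$ solve (1.1) with $\chi_0=0$. For any $P,\hat P$, Itô's formula gives
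$$\frac{d}{dt}\,e^{-\rho t}\,\mathbb E\big[\check\chi^\top P\check X+\bar\chi^\top\hat P\bar X\big]=e^{-\rho t}\,\mathbb E\big[\check v^\top\mathcal M(P)\check w+\bar v^\top\big(\hat{\mathcal S}(P)+\hat{\mathcal M}(\hat P)\big)\bar w\big].$$
The function being differentiated vanishes at $0$. Both it and its derivative are integrable, so the right-hand side has integral zero.

Let $F^i,\hat F^i$ be the left-hand sides of (2.1) and (2.2). Half the derivative of $J^i$ in the direction $\beta$ is therefore
$$\mathbb E\int_0^\infty e^{-\rho t}\begin{pmatrix}\chi_t\\ \beta_t\end{pmatrix}^{\!\top}\big(F^i\check X_t+\hat F^i\bar X_t\big)\,dt .$$
Since $J^i$ is convex, the equations are sufficient.

For the converse, consider the linear map
$$P\mapsto[\mathcal M(P)L]_x=b_x^\top P+PbL+\sum_\ell\sigma_{\ell,x}^\top P\sigma_\ell L-\rho P .$$
It generates the semigroup $P\mapsto e^{-\rho t}\mathbb E[(\Phi^0_t)^\top P\Phi_t]$, where $\Phi^0$ and $\Phi$ are the fundamental solutions for centered initial states under the feedbacks $0$ and $\Theta$. Both belong to $L^2_\rho$. By Cauchy-Schwarz the semigroup is integrable, so its generator is invertible. The same holds for $\hat P\mapsto[\hat{\mathcal M}(\hat P)\hat L]_x$.

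There is thus a unique choice of $P^i,\hat P^i$ for which the first $d$ rows of $F^i,\hat F^i$ vanish. With this choice, the first order condition gives $F^i\check X_t+\hat F^i\bar X_t=0$ almost everywhere, and hence at $t=0$ by continuity. As $X_0$ is arbitrary, $F^i=\hat F^i=0$. ∎

We call a stationary equilibrium *regular* if the associated solution of (2.1)–(2.2) is regular.

### 2.2 The method and the solution

In the rest of this section, coefficients and unknowns are complex. We proceed as follows.

- **Step 1.** We write (2.1) as the vanishing of a section of a vector bundle.
- **Step 2.** We compute the top Chern number of this bundle.
- **Step 3.** We measure how far the sections coming from games are from generating the bundle.
- **Step 4.** We deduce that a generic game loses no solution, if $n\le3$ or $d=1$.
- **Step 5.** We count the solutions of (2.2).

#### 2.2.1 Step 1: compactify the equations

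We identify $\Theta$ with its graph $V=\operatorname{Im}L\in\mathrm{Gr}$, and $P^i$ with the point $[1:P^i]\in\mathbb P^{d^2}$. The unknowns of (2.1) then form an affine chart of
$$\mathcal X=\mathrm{Gr}\times(\mathbb P^{d^2})^n .$$
At a point $(V,([t_i:P^i])_i)$ of $\mathcal X$, the homogenized equations say that the bilinear form $t_iM^i+\mathcal M(P^i)$ vanishes on $E_i\times V$ for each $i$. They define a section of
$$\mathcal E=\bigoplus_{i=1}^n\mathcal O_i(1)\otimes E_i^*\otimes\mathcal V^* .$$
This bundle is globally generated, and its rank $\sum_id(d+d_i)=nd^2+dm$ equals $\dim\mathcal X$.

#### 2.2.2 Step 2: compute the Chern number

Let $h_i$ be the hyperplane class of the $i$-th projective space. The top Chern class of the $i$-th summand is
$$\sum_jh_i^{\,d(d+d_i)-j}\,c_j(E_i^*\otimes\mathcal V^*).$$
Integration over $\mathbb P^{d^2}$ retains only $j=dd_i$. By (F3), the top Chern number of $\mathcal E$ is
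$$N=\text{coefficient of }\ z_1^{m+d-1}z_2^{m+d-2}\cdots z_d^m\ \text{ in }\ \prod_{p<q}(z_p-z_q)\prod_{i=1}^n\varphi_i(z), \tag{2.3}$$
where $\varphi_i$ is the homogeneous part of degree $dd_i$ of $\prod_{p=1}^d(1+z_p)^{d+d_i}$.

For $d=1$ we get $N=\prod_i(d_i+1)$. In general, $N$ is a signed sum of coefficients of distinct monomials of $\prod_i\varphi_i$. These coefficients are nonnegative, so
$$N\le\prod_i\varphi_i(1,\dots,1)=\prod_i\binom{d(d+d_i)}{d^2}. \tag{2.4}$$

#### 2.2.3 Step 3: bound the relations between the equations

Let $\mathcal H$ be the vector space of tuples $(M^1,\dots,M^n,\mathcal M)$, where the $M^i$ are symmetric and the linear map $\mathcal M$ commutes with transposition. Only these sections come from games, and they do not generate $\mathcal E$.

We work on $\widetilde{\mathcal X}=\mathrm{Gr}\times(\mathbb C^{1+d^2}\setminus\{0\})^n$. A *relation* at $(V,t,P)\in\widetilde{\mathcal X}$ is a tuple of tensors $\tau_i\in E_i\otimes V$ such that
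$$\sum_i\langle t_iM^i+\mathcal M(P^i),\tau_i\rangle=0\quad\text{for every element of }\mathcal H .$$
The relations form the dual of the cokernel of the evaluation map from $\mathcal H$ to the fibre of $\mathcal E$.

Denote symmetric and antisymmetric parts by the superscripts $+$ and $-$. The map $\mathcal M$ consists of an arbitrary map between symmetric matrices and an arbitrary map between antisymmetric ones. So $\tau$ is a relation if and only if
$$t_i\tau_i^+=0\ \text{ for all }i,\qquad\sum_i(P^i)^+\otimes\tau_i^+=0,\qquad\sum_i(P^i)^-\otimes\tau_i^-=0. \tag{2.5}$$

**Lemma 2.2.** *Suppose that $n\le3$ or $d=1$. The set of $(V,t,P,\tau)$, where $\tau$ is a nonzero relation at $(V,t,P)$, has dimension less than $\dim\widetilde{\mathcal X}=dm+nd^2+n$.*

*Proof.* First let $d=1$. Write $V=\mathbb Cv$ and $\tau_i=u_i\otimes v$. The symmetric part of $u\otimes v$ vanishes only if $u=0$, so (2.5) reads $t_iu_i=0$ and $\sum_iP^iu_i=0$.

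Suppose that exactly $\nu$ of the $t_i$ vanish, which is a condition of codimension $\nu$. If $\nu=0$ there is no nonzero relation. Otherwise the corresponding $P^i$ are nonzero, and projecting on $U_i$ gives $u_i\in E_0$. The relations then form a space of dimension $\nu-1<\nu$, as required.

Now let $n\le3$, and put $D_\pm=d(d\pm1)/2$. We view $\tau$ as the linear map $c\mapsto\sum_ic_i\tau_i$ on $\mathbb C^n$, and define
$$C_\pm=\{c:\tau(c)^\pm=0\},\qquad C=C_++C_-,\qquad C_0=C_+\cap C_-=\ker\tau .$$
Let $k_\pm,k,k_0$ be their dimensions. We also introduce two integers:

- $\nu$ is the number of indices $i$ such that the basis vector $e_i$ is not in $C_+$;
- $j$ is the number of indices $i$ such that some $c^{(i)}\in C\setminus C_0$ has vanishing $i$-th coordinate.

We first fix $(C_+,C_-)$ and count the remaining parameters.

*(i) The choice of $(t,P)$.* By (2.5), $t_i=0$ unless $e_i\in C_+$. Also, for each entry $(p,q)$, the vector $((P^i)^\pm_{pq})_i$ lies in $C_\pm$. This leaves at most
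$$n-\nu+k_+D_++k_-D_-$$
parameters. Since $(t_i,P^i)\ne0$ for all $i$, no coordinate vanishes identically on $C$.

*(ii) The choice of $V$ and $\omega=\tau|_C$.* A symmetric or antisymmetric tensor in $E\otimes V$ lies in $V\otimes V$. Thus $\omega$ maps $C_+$ to $\wedge^2V$ and $C_-$ to $S^2V$, and has kernel $C_0$. The pairs $(V,\omega)$ with these properties form a variety $\mathcal B$ on which $GL(E)$ acts, with
$$\dim\mathcal B\le dm+(k_+-k_0)D_-+(k_--k_0)D_+ .$$

Let $f_i$ be a coordinate form on $E$ belonging to the block $U_i$. Since $\tau_l\in E_l\otimes V$ for every $l$, our pair lies in the subset $\mathcal B'$ where $(f_i\otimes\mathrm{id})\,\omega(c^{(i)})=0$ for each of the $j$ indices above.

For any point of $\mathcal B$, the tensors $\omega(c^{(i)})$ are nonzero. An element $g\in GL(E)$ that moves this point into $\mathcal B'$ must therefore satisfy $j$ equations $f_i(gv_i)=0$, with fixed vectors $v_i\ne0$. These linear equations are independent, since they concern different rows of $g$. The set $\{(g,y)\in GL(E)\times\mathcal B:gy\in\mathcal B'\}$ is isomorphic to $GL(E)\times\mathcal B'$. Hence $\dim\mathcal B'\le\dim\mathcal B-j$.

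*(iii) The choice of $\tau$, given $(V,\omega)$.* The difference $\tau'$ of two choices vanishes on $C$. The component of $\tau'(c)$ in $U_i\otimes V$ is $c_i$ times that of $\tau_i'$. As no coordinate vanishes identically on $C$, each $\tau_i'$ lies in $E_0\otimes V$. So $\tau'$ is a linear map from $\mathbb C^n/C$ to $E_0\otimes V$, and this gives at most $(n-k)d^2$ parameters.

We add the three counts, using $k=k_++k_--k_0$ and $D_++D_-=d^2$. The total is at most
$$\dim\widetilde{\mathcal X}-\nu-j .$$

It remains to let $(C_+,C_-)$ vary. We divide these pairs into finitely many constructible families, by fixing their dimensions, $k_0$, $j$, the set $\{i:e_i\in C_+\}$, and the set of coordinates that do not vanish identically on $C_0$. We must show that each family has dimension $\mu<\nu+j$.

Subspaces of $\mathbb C^s$ depend on at most $\gamma(s)=\lfloor s^2/4\rfloor$ parameters. We have $\gamma(0)=0$, and $\gamma(s)<s$ for $1\le s\le3$. Since $C_+$ contains $n-\nu$ prescribed basis vectors, it depends on at most $\gamma(\nu)$ parameters. There are four cases.

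(a) *$k=k_0$.* Then $C_+=C_-=\ker\tau\ne\mathbb C^n$. So $\nu\ge1$ and $\mu\le\gamma(\nu)<\nu$.

(b) *$k\ge k_0+2$.* Every coordinate hyperplane meets $C\setminus C_0$, so $j=n$. Then $\mu\le\gamma(\nu)+\gamma(n)<\nu+n$.

(c) *$k=1$ and $k_0=0$.* The line $C$ has no vanishing coordinate and $n\ge2$, so $\nu=n$. Then $\mu\le n-1<\nu$.

(d) *$k=k_0+1$ and $k_0\ge1$.* Let $s\ge1$ be the number of coordinates that do not vanish identically on $C_0$. Any one of them can be cancelled in a vector of $C\setminus C_0$ by subtracting an element of $C_0$, so $j\ge s$. If $C_-=C_0$, then $\mu\le\gamma(\nu)+\gamma(s)<\nu+s$. Otherwise $C_+=C_0$, so $\nu\ge1$ and $C_-$ is given by a line in $\mathbb C^n/C_+$. Then $\mu\le(\nu-1)+(n-2)\le\nu<\nu+j$. ∎

#### 2.2.4 Step 4: check that no solution is lost

**Proposition 2.3.** *Suppose that $n\le3$ or $d=1$, and let $Z$ be a proper algebraic subset of $\mathcal X$. The section defined by a generic element of $\mathcal H$ has exactly $N$ zeros. All are regular, and none lies in $Z$.*

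*Proof.* Let $\mathcal X_\delta$ be the set of points where the evaluation map has a cokernel of dimension $\delta$. By Lemma 2.2,
$$\dim\mathcal X_\delta+\delta<\dim\mathcal X\qquad\text{for }\delta\ge1 .$$
Consider the pairs formed by an element of $\mathcal H$ and one of its zeros. Over $\mathcal X_\delta$ they form a set of dimension $\dim\mathcal X_\delta+\dim\mathcal H-(\dim\mathcal X-\delta)$. This is less than $\dim\mathcal H$ if $\delta\ge1$. A generic element of $\mathcal H$ therefore has all its zeros in the dense open set $\mathcal X_0$.

Over $\mathcal X_0$ the evaluation map is onto. The pairs thus form a vector bundle $\mathcal I$ over $\mathcal X_0$, which is smooth and irreducible of dimension $\dim\mathcal H$. The part of $\mathcal I$ over $Z$ has smaller dimension, so a generic element has no zero in $Z$. The critical points of the projection $\mathcal I\to\mathcal H$ are exactly the non-regular zeros, and a generic fibre contains none by generic smoothness. The count follows from (F2). ∎

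Taking for $Z$ the complement of the affine chart, we see that (2.1) generically has exactly $N$ solutions, all regular.

The feedback can also be eliminated at each of them, as is done in [13]. Indeed, the rows $[\,\cdot\,]_i$ of (2.1) are affine in $\Theta$, with an $m\times m$ coefficient matrix. Its determinant is not identically zero on the affine part of $\mathcal I$: take $\mathcal M=0$ and let each $M^i$ be the form $|\alpha-\Theta x|^2$. Its zero set thus has dimension less than $\dim\mathcal H$, and is missed by a generic fibre.

#### 2.2.5 Step 5: count the solutions for the mean

**Lemma 2.4.** *For fixed matrices $P^i$, equation (2.2) has at most $N_0$ isolated solutions. There is a choice of $\hat b,\hat M^i$, with $\hat\sigma=0$, for which it has exactly $N_0$ solutions, all regular. This remains true under small perturbations of $\hat b$ and of the matrices $\hat M^i+\hat{\mathcal S}(P^i)$.*

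*Proof.* We use the invariant subspace method. Put $B^i=\hat M^i+\hat{\mathcal S}(P^i)$ and $a=\hat b-\frac\rho2\mathsf e$. With $w=(x,\alpha)$, consider
$$\dot x=aw,\qquad-\dot y^i=a_x^\top y^i+[B^iw]_x,\qquad0=a_i^\top y^i+[B^iw]_i. \tag{2.6}$$
Suppose that the last equations determine $\alpha$ as a linear function of $(x,y)$. Then (2.6) is a linear differential equation with a matrix $H$ of size $(n+1)d$. Equation (2.2) says that the graph $\{y^i=\hat P^ix,\ i\le n\}$ is invariant under $H$, and it determines $\hat\Theta$.

If $H$ has simple spectrum, it has $N_0$ invariant $d$-planes. Those that are graphs give regular solutions, because the linearization is a Sylvester operator built from two matrices with disjoint spectra. In general, we perturb first the $B^i$ so that $\alpha$ is determined, and then $H$ so that its spectrum is simple. By (F1), this proves the bound.

To attain the bound we may assume $d_i=1$. Additional controls can be given a unit cost and no effect. Define the $n\times n$ matrix $G$ by $(G\alpha)_i=\alpha_{i+1}$ for $i<n$ and $(G\alpha)_n=2\alpha_1$. Choose
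$$aw=(x_2,\dots,x_d,\mathbf 1^\top\alpha),\qquad w^\top\hat M^iw=\alpha_i^2+(-1)^{d+1}\big(2x_1(G\alpha)_i+\varepsilon x_1^2\big).$$
Then $\alpha_i=-y^i_d$, and (2.6) is equivalent to
$$\Big(\frac{d}{dt}\Big)^{d}\begin{pmatrix}x_1\\ \alpha\end{pmatrix}=\Xi\begin{pmatrix}x_1\\ \alpha\end{pmatrix},\qquad\Xi=\begin{pmatrix}0&\mathbf 1^\top\\ \varepsilon\mathbf 1&G\end{pmatrix}.$$

The eigenvectors of $G$ are $(1,\theta,\dots,\theta^{n-1})$ with $\theta^n=2$, and none has zero sum. Hence every eigenvector of $\Xi$ has $x_1\ne0$. For small $\varepsilon\ne0$, the eigenvalues of $\Xi$ are simple. They are nonzero, because $\det\Xi=-\varepsilon(\det G)\,\mathbf 1^\top G^{-1}\mathbf 1\ne0$.

Their $d$-th roots $\lambda$ are thus $(n+1)d$ distinct eigenvalues of $H$. The corresponding eigenvector has $x$-component $(1,\lambda,\dots,\lambda^{d-1})$, up to a nonzero factor. By Vandermonde's formula, every invariant $d$-plane is a graph. These properties of $H$ are open. ∎

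We can now state the main result.

**Theorem 2.5.** *Let $N$ be given by (2.3), and let $N_0=\binom{(n+1)d}{d}$.*

*(i) For all coefficients and every $\kappa$, the system (2.1)–(2.2) has at most $N_0N$ isolated complex solutions. In particular, a game satisfying (H1) and (H2) has at most $N_0N$ regular stationary equilibria.*

*(ii) Suppose that $\kappa\ge d(d+m)$, and that $n\le3$ or $d=1$. For generic coefficients the system has exactly $N_0N$ complex solutions, and all of them are regular.*

*Proof.* (i) Take any finite number of isolated solutions. Replace the section defining (2.1) by a nearby generic section of $\mathcal E$, not necessarily in $\mathcal H$. By (F1), the new system has at least as many isolated solutions. Its first half has at most $N$ solutions by (F2). Above each of them there are at most $N_0$ isolated solutions, by Lemma 2.4.

(ii) By Section 1.3, the polynomial map $(b,\sigma,M)\mapsto(M,\mathcal M)$ is onto $\mathcal H$. So Proposition 2.3 applies to generic $(b,\sigma,M)$. Fix such a value, set $\hat\sigma=0$, and take $\hat b,\hat M^i$ from Lemma 2.4.

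For all nearby coefficients, (2.1) has exactly $N$ solutions, and above each of them (2.2) has exactly $N_0$. The Jacobian of the full system is block triangular with invertible diagonal blocks. The set of coefficients for which the conclusion holds therefore has nonempty interior. It is also constructible, so it contains a nonempty Zariski open set. ∎

Here are the first values for two players.

| $(d,d_1,d_2)$ | $N_0$ | $N$ | $N_0N$ |
|---|---|---|---|
| $(1,1,1)$ | 3 | 4 | 12 |
| $(2,1,1)$ | 15 | 45 | 675 |
| $(2,2,2)$ | 15 | 626 | 9390 |
| $(3,1,1)$ | 84 | 800 | 67200 |

In the second line, for instance, $\varphi_i=3z_1^2+9z_1z_2+3z_2^2$ and $N=99-54$.

## 3 Some extensions

### 3.1 Games with many equilibria

A complex solution need not be real, and a real one need not be admissible. We show that the bound of Theorem 2.5 nevertheless has the right order, on the logarithmic scale, for games with $d$-dimensional controls.

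In this subsection and the next, $d_i=d\ge2$, $\kappa\ge d(d+m)$ and $k=d(d-1)/2$. Given a real $k\times k$ matrix $A$, consider the model system
$$(\xi^i_s)^2-(A\xi^i)_s=u^i_s,\qquad1\le s\le k,\quad1\le i\le n. \tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal U\subset(\mathbb C^k)^n$ be a compact set of values of $u$ for which all solutions of (3.1) are regular. Take $b=0$. There exist real matrices $\sigma_\ell$, symmetric matrices $M^i(u)$ affine in $u$, and a map from solutions of (3.1) to regular solutions of (2.1), with the following properties.*

*(i) The map is continuous in $(u,\xi)$ and injective for each $u\in\mathcal U$.*

*(ii) For real $u\in\mathcal U$, the $M^i(u)$ are real and positive definite, and real solutions go to real solutions.*

*(iii) The $\sigma_\ell$ can be taken arbitrarily small while the resulting matrices $\Theta$ stay bounded.*

*Proof.* We make three successive perturbations. The solutions of (3.1) over $\mathcal U$ form a compact set, so at each stage the implicit function theorem applies uniformly. It preserves regularity, distinctness, continuity and reality.

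*First perturbation.* This is Strassen's argument [15]. Index the coordinates of $\xi\in\mathbb C^k$ by the pairs $(p,r)$ of positive integers with $p+r\le d$, and set $\xi_{pr}=0$ for all other pairs. For $\eta>0$, parametrize the strictly lower triangular matrices $y$, and define a linear map $a$ on them, by
$$y_{qr}=\eta^{q^2-2qr}\xi_{q-r,r},\qquad a(y)_{pq}=\eta^{-2pq}\xi_{p,q-p}.$$
For $p+r\le d$ we have
$$\eta^{(p+r)^2}\big(a(y)y\big)_{pr}=\sum_q\eta^{(q-p-r)^2}\xi_{p,q-p}\,\xi_{q-r,r}=\xi_{pr}^2+O(\eta).$$
For these indices put
$$h_0(y)_{pr}=-\eta^{-(p+r)^2}(A\xi)_{pr},\qquad c^i_{pr}=\eta^{-(p+r)^2}u^i_{pr},$$
and let the other entries of $h_0(y)$ and $c^i$ vanish. We fix $\eta$ so small that the solutions of (3.1) persist as strictly lower triangular solutions of
$$\big(a(y_i)y_i+h_0(y_i)-c^i\big)_{pr}=0,\qquad p+r\le d,\quad 1\le i\le n. \tag{3.2}$$

*Second perturbation.* Extend $h_0$ by zero on upper triangular matrices. Extend $a$ by zero on diagonal matrices and by the rule $a(P^\top)=a(P)^\top$. Let $\mathcal N(P)$ be the $n\times n$ block matrix with off-diagonal blocks $a(P)$ and diagonal blocks $\lambda\operatorname{tr}(P)I_d$.

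The map $P\mapsto\operatorname{tr}(P)I$ has the identity as its covariance matrix. We can therefore fix $\lambda$ so large that the covariance matrix of $\mathcal N$ is positive definite.

Let $h_1(y)_{pr}=y_{p+r-d,r}$ if $p+r>d$, and $h_1(y)_{pr}=0$ otherwise. The kernel of $h_1$ is the space of strictly lower triangular matrices. Put $h=h_0+\Omega h_1$, and consider, for arbitrary $d\times d$ matrices $\Theta_i$,
$$a(y_i)y_i+\lambda\operatorname{tr}(y_i)\Theta_i+h(y_i)-c^i=0,\qquad y_i=\sum_{l\ne i}\Theta_l. \tag{3.3}$$
The change of variables $\Theta\mapsto y$ is invertible, because $n\ge2$.

Divide the entries with $p+r>d$ by $\Omega$ and let $\Omega\to\infty$. These equations become $h_1(y_i)=0$, which forces $\operatorname{tr}(y_i)=0$, and the others reduce to (3.2). The Jacobian of the limit system is block triangular and invertible at our solutions. We fix $\Omega$ so large that they persist as solutions of (3.3).

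*Third perturbation.* Let $\mathcal S_1(P)$ have control block $\mathcal N(P)$, blocks $(i,x)$ equal to $h(P)$, blocks $(x,i)$ equal to $h(P^\top)^\top$, and block $(x,x)$ equal to $\lambda'\operatorname{tr}(P)I_d$. This map commutes with transposition. By a Schur complement, its covariance matrix is positive definite for large $\lambda'$. Hence $\mathcal S=\varepsilon\mathcal S_1$ is realized by real matrices $\sigma_\ell=O(\sqrt\varepsilon)$.

Take $q_0>\max_{i,\,u\in\mathcal U}|c^i|^2$ and
$$w^\top M^iw=\frac{q_0}{\sqrt\varepsilon}|x|^2-2\alpha_i^\top c^ix+\sqrt\varepsilon\,|\alpha_i|^2+\frac{2\rho}{\varepsilon}\sum_{l\ne i}x^\top\alpha_l+q_1\sum_{l\ne i}|\alpha_l|^2 .$$
For real $u$, this form is positive definite in $(x,\alpha_i)$. It is then positive definite for large $q_1$, and $q_1$ does not enter (2.1).

With $Y_i=\varepsilon P^i$, and after multiplying the rows $[\,\cdot\,]_x$ by $\varepsilon/\rho$, equation (2.1) becomes
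$$y_i-Y_i+O(\sqrt\varepsilon)=0,\qquad a(Y_i)y_i+\lambda\operatorname{tr}(Y_i)\Theta_i+h(Y_i)-c^i+\sqrt\varepsilon\,\Theta_i=0 .$$
Here $O(\sqrt\varepsilon)$ is a polynomial of degree at most two in the unknowns, with coefficients of that order. At $\varepsilon=0$ we recover (3.3). Any sufficiently small $\varepsilon>0$ gives the result. ∎

**Theorem 3.2.** *Let $n\ge2$, $d_i=d\ge2$ and $\kappa\ge d(d+m)$. There is a nonempty open set of real coefficients, satisfying $\hat M^i>M^i>0$ and (H2), for which the game has at least $2^{nd(d-1)/2}$ regular stationary equilibria. The largest number of regular stationary equilibria under (H1) and (H2) lies between $2^{nd^2/4}$ and $2^{3nd^2}$.*

*Proof.* Apply Lemma 3.1 with $A=0$ and all $u^i_s=1$. This gives $2^{nk}$ real regular solutions of (2.1).

Take $\hat b=0$, $\hat\sigma=0$, and let each $\hat M^i$ be a large multiple of the identity. Then (2.2) is an invertible linear system, whose solution has $\hat\Theta=0$. For small $\sigma$, both (H2) and (1.2) hold. By Lemma 2.1 our solutions are stationary equilibria, and they are distinct by the uniqueness of the $P^i$. Regular real solutions and strict inequalities persist, which gives the open set.

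For the upper bound, Theorem 2.5 and (2.4) give $N_0N\le2^{(n+1)d}4^{nd^2}\le2^{3nd^2}$. ∎

The games just constructed have weak noise but large cross weights between the state and the opponents' controls. If $\sigma=\hat\sigma=0$, equations (2.1) and (2.2) decouple and Lemma 2.4 applies to both. There are then at most $N_0^2$ regular stationary equilibria, whatever the cross weights.

### 3.2 Formulas by radicals and eigenvalues

Without multiplicative noise, (2.1) is solved by finding the roots of a characteristic polynomial of degree $(n+1)d$. Let $\mathbb K$ be the field of complex rational functions in the entries of $b$, $\sigma_\ell$ and $M^i$.

**Theorem 3.3.** *Let $n\in\{2,3\}$, $d_i=d\ge3$, $\kappa\ge d(d+m)$ and $D=2^{d(d-1)/2}$. Let $\mathbb L$ be obtained from $\mathbb K$ by finitely many steps, each adjoining a radical or a root of a polynomial of degree less than $D$. Then (2.1) has no solution with entries in $\mathbb L$.*

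*Proof.* Let $\mathcal G$ be the Galois group over $\mathbb K$ of the $N$ solutions. It equals the monodromy group of the covering that they form over a Zariski open set of coefficients [10].

We first show that $\mathcal G$ is transitive. A general $d$-plane $V$ satisfies $V\cap E_i=0$ for all $i$, since $3d\le d+m$. By Proposition 2.3, so do all solutions for generic coefficients. For such a $V$, every bilinear form on $E_i\times V$ extends to a symmetric form on $E$. Given $(\Theta,P,b,\sigma)$, the matrices $M^i$ solving (2.1) thus form an affine space of constant dimension. The total space of the covering is an open subset of this affine bundle, so it is irreducible.

Next we show that a subgroup of $\mathcal G$ maps onto the symmetric group $S_D$. In (3.1), take $A\xi=(\xi_2,\dots,\xi_k,\xi_1)$ and $u^i=(0,\dots,0,v_i)$. The system reduces to
$$(\xi^i_1)^D-\xi^i_1=v_i .$$
The polynomial $\xi^D-\xi$ has $D-1$ simple critical points, with distinct nonzero critical values. Its monodromy group is transitive and generated by transpositions, so it is $S_D$.

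Let $\mathcal U$ be the compact set on which $v_2=\dots=v_n=0$ and $v_1$ runs over polygonal loops generating this monodromy. Lemma 3.1 gives loops of coefficients which preserve a set of regular solutions of (2.1) and act on it through $S_D$. A small generic translation moves these loops off any given proper algebraic subset, since such a subset has real codimension at least two. This does not change their action, and the claim follows.

Suppose now that a solution lies in $\mathbb L$. Repeat the construction of $\mathbb L$, adjoining at each step all roots of the polynomial and of its conjugates over $\mathbb K$. We obtain a tower of Galois extensions of $\mathbb K$, ending in a field $\widetilde{\mathbb L}\supset\mathbb L$. The group of each step embeds in a product of cyclic groups or of copies of $S_{D-1}$. Every nonabelian simple subquotient of $\operatorname{Gal}(\widetilde{\mathbb L}/\mathbb K)$ therefore has order at most $(D-1)!$.

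By transitivity, all solutions lie in $\widetilde{\mathbb L}$, so $\mathcal G$ is a quotient of this group. But the alternating group $A_D$ is a subquotient of $\mathcal G$. It is simple because $D\ge8$, and its order is $D!/2>(D-1)!$. This is a contradiction. ∎

The theorem concerns every branch of solutions. Selecting a particular equilibrium therefore does not avoid the obstruction.

### 3.3 The case of common noise

As in [13, Section 3.2], add to (1.1) the term
$$\sum_{\ell=1}^{\kappa_0}(\sigma^0_\ell\check w_t+\hat\sigma^0_\ell\bar w_t)\,dW^{0,\ell}_t,$$
where $W^0$ is an independent Brownian motion and the bar now denotes conditional expectation given $W^0$. In the Itô formula of Lemma 2.1, this adds $\sum_\ell(\sigma^0_\ell)^\top P\sigma^0_\ell$ to $\mathcal M(P)$ and $\sum_\ell(\hat\sigma^0_\ell)^\top\hat P\hat\sigma^0_\ell$ to $\hat{\mathcal M}(\hat P)$.

**Corollary 3.4.** *With common noise, the system (2.1)–(2.2) has at most $N^2$ isolated complex solutions. If $\kappa_0\ge d(d+m)$, and $n\le3$ or $d=1$, it generically has exactly $N^2$ solutions, all regular.*

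*Proof.* For fixed $P^i$, equation (2.2) is also given by a section of $\mathcal E$. It thus has at most $N$ isolated solutions, by (F1) and (F2). When $\hat\sigma=0$, the two equations decouple, and under the additional assumptions Proposition 2.3 applies to each. Having exactly $N$ zeros, all regular and in the affine chart, is an open property of sections. The proof of Theorem 2.5 now applies with $N$ in place of $N_0$. ∎

## 4 Example

We finally take a scalar state and scalar controls, without common noise. Then $N=2^n$ and $N_0=n+1$.

**Theorem 4.1.** *Let $n\ge2$, $d=d_i=1$ and $\kappa\ge n$. The largest number of regular stationary equilibria of a game satisfying (H1) and (H2) is $(n+1)2^n$. It is attained on a nonempty open set of coefficients with $\hat M^i>M^i>0$.*

*Proof.* The upper bound is Theorem 2.5(i). By rescaling time we may take $\rho=1$. Put $\Sigma=I_n+\sqrt2\,\mathbf 1\mathbf 1^\top$. Using $n$ of the Brownian motions, consider
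$$dX_t=\sum_i\bar\alpha_{i,t}\,dt+\sqrt\varepsilon\,\check\alpha_t^\top\Sigma^{1/2}dW_t .$$
Assumption (H2) holds. Since $\hat\sigma=0$, equations (2.1) and (2.2) decouple.

*The fluctuations.* Take
$$w^\top M^iw=x^2-2(1+\varepsilon^{-1})\,x\sum_{l\ne i}\alpha_l+\alpha^\top\Sigma\alpha+q\sum_{l\ne i}\alpha_l^2 .$$
With $s=\sum_l\Theta_l$, equation (2.1) reads
$$P^i=1-(1+\varepsilon^{-1})(s-\Theta_i),\qquad(1+\varepsilon P^i)(\Sigma\Theta)_i=0 .$$
Eliminating $P^i$ gives
$$(\Theta_i-s+1)(\Theta_i+\sqrt2\,s)=0,\qquad i=1,\dots,n .$$

Choose a set of $j$ players for whom the first factor vanishes, and let the second vanish for the others. This linear system has a unique solution, with
$$s=\frac{j}{j-1-\sqrt2\,(n-j)} .$$
The denominator is nonzero because $\sqrt2$ is irrational and $n\ge2$. The two factors cannot vanish together, since $s=1/(1+\sqrt2)$ would give $1+\sqrt2\,n=0$. We thus obtain $2^n$ distinct real regular solutions, and the corresponding $\Theta$ do not depend on $\varepsilon$.

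*The mean.* Choose a real $n\times n$ matrix $T$ with distinct negative eigenvalues. We can arrange that $(T-I)^{-1}$ has no zero entry and that no eigenvector of $T$ has zero sum, since both conditions are generic.

Let $G$ be the matrix of a cyclic permutation of length $n$, with the signs of its rows chosen so that $R=G(T-I)^{-1}$ has positive diagonal entries. Take
$$w^\top\hat M^iw=\varepsilon x^2+2x(G\alpha)_i+R_{ii}\alpha_i^2+2\alpha_i\sum_{l\ne i}R_{il}\alpha_l+q\sum_{l\ne i}\alpha_l^2 .$$
With $\lambda=\mathbf 1^\top\hat\Theta$ and $\hat P=(\hat P^i)_i$, equation (2.2) reads
$$\varepsilon\mathbf 1+G\hat\Theta+(\lambda-1)\hat P=0,\qquad R\hat\Theta+\hat P=0 .$$
Equivalently, $\hat P=-R\hat\Theta$ and $(1,\hat\Theta)$ is an eigenvector, with eigenvalue $\lambda$, of
$$\begin{pmatrix}0&\mathbf 1^\top\\ \varepsilon R^{-1}\mathbf 1&T\end{pmatrix}.$$
For small $\varepsilon$, this matrix has $n+1$ simple real eigenvalues, all less than $1/2$. By the choice of $T$, no eigenvector has first coordinate zero. So (2.2) has $n+1$ real regular solutions.

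*Conclusion.* Fix $\varepsilon$ so small that also $\varepsilon\,\Theta^\top\Sigma\Theta<1$ for all $2^n$ values of $\Theta$. Then (1.2) holds for every pair $(\Theta,\hat\Theta)$.

The parameter $q$ does not enter the equations, and all the cost matrices are positive definite for large $q$. Multiplying $\hat M^i$ by a large constant only rescales $\hat P^i$, and gives $\hat M^i>M^i$. By Lemma 2.1, the game has $(n+1)2^n$ regular stationary equilibria. They persist under small perturbations of the coefficients. ∎

In this example every root of the Riccati system is real, admissible and a Nash equilibrium. Strict convexity and admissibility therefore do not suffice to select a root.
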